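\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Inexact Variable Metric\\
Stochastic Block-Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wright showed that on convex regularized problems, randomized
block-coordinate descent with variable metrics, inexact subproblem
solutions, backtracking, and non-uniform sampling converges linearly
at first and at a $1/k$ rate afterwards. Their proof rests on a lower
bound for the step sizes, derived in an earlier paper from the
accuracy of the subproblem solutions. We give a short, self-contained
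proof that does without this bound. The inequality $(q+r)^2\ge 4qr$
shows directly that backtracking gains a fixed fraction of the model
decrease, however inaccurately the subproblem is solved. One affine
recurrence then yields both phases. All parts of the theorem are
recovered under the original assumptions, with constants that are
never worse and in some cases at least twice as good.
\end{abstract}

\section{Introduction}\label{sec:intro}

The problem studied in this paper is
\begin{equation}\label{eq:f}
\min_{x\in\R^n}\; F(x)\coloneqq f(x)+\psi(x),\qquad
\psi(x)=\sum_{i=1}^N\psi_i(x_i).
\end{equation}
Here $x$ is split into blocks $x_i=U_i^\top x\in\R^{n_i}$, where
$[U_1,\dotsc,U_N]$ is a partition of the columns of the identity. Each
$\psi_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper, closed, and convex.
The function $f$ is differentiable, and its partial gradients
$\nabla_i f=U_i^\top\nabla f$ satisfy
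\begin{equation}\label{eq:L}
\|\nabla_i f(x+U_ih)-\nabla_i f(x)\|\le L_i\|h\|
\quad\text{for all } x\in\R^n,\ h\in\R^{n_i},
\end{equation}
with $L_i>0$. Norms are Euclidean. The set $\Omega$ of minimizers is
assumed nonempty, and $F^*$ denotes the optimal value.

Lee and Wright \cite{LW20} proposed a randomized block-coordinate
descent method for \eqref{eq:f} that approximately minimizes a
quadratic model on one block and then backtracks. Their main result
\cite[Theorem~1]{LW20} treats convex $f$. It says that the optimality
gap contracts linearly in expectation while it is large, and decays
like $1/k$ thereafter. The initial gap therefore enters the iteration
complexity only through its logarithm.

We prove this theorem from first principles. The argument is simpler
than the original in three respects.
\begin{enumerate}
\item The step size estimate that \cite{LW20} imports from \cite{LW19}
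  is not needed. We bound the decrease in $F$ directly, by an argument
  in which the accuracy of the subproblem solution plays no role. This
  is the main new step, and it also improves the constants.
\item The expected decrease is found by evaluating each block model at
  one explicit point, with no change of variables or nested
  minimization.
\item Both phases follow from one induction step for an affine
  recurrence. There is no quadratic recurrence to solve, and no need
  to track which phase the true expected gap is in.
\end{enumerate}

Section~\ref{sec:alg} recalls the method, and
Section~\ref{sec:analysis} contains the proof.
Section~\ref{sec:related} compares it with earlier analyses and
identifies the borrowed ideas. Section~\ref{sec:concl} concludes.

\section{The Algorithm}\label{sec:alg}

Given an iterate $x^k$ with $F(x^k)<\infty$ and a symmetric
positive-definite matrix $H_i^k$, define for $d\in\R^{n_i}$
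\[
\Delta_i^k(d)\coloneqq\nabla_i f(x^k)^\top d+\psi_i(x_i^k+d)-\psi_i(x_i^k),
\qquad
Q_i^k(d)\coloneqq\Delta_i^k(d)+\tfrac12 d^\top H_i^k d .
\]
Since $\Delta_i^k$ is convex and vanishes at the origin,
\begin{equation}\label{eq:scale}
\Delta_i^k(sd)\le s\,\Delta_i^k(d)\quad\text{for all } s\in(0,1].
\end{equation}
For a fixed $\eta\in[0,1)$, the direction $d_i^k$ must satisfy
$Q_i^k(d_i^k)-\min Q_i^k\le-\eta\min Q_i^k$, or equivalently
\begin{equation}\label{eq:approx}
Q_i^k(d_i^k)\le(1-\eta)\,Q_i^k(d)\quad\text{for all } d\in\R^{n_i}.
\end{equation}
The choice $d=0$ shows that $Q_i^k(d_i^k)\le0$. For fixed
$\beta,\gamma\in(0,1)$, the step size $\alpha_i^k$ is the first $s$ in
the list $1,\beta,\beta^2,\dotsc$ that passes the test
\begin{equation}\label{eq:armijo}
F(x^k+sU_id_i^k)-F(x^k)\le\gamma s\,\Delta_i^k(d_i^k).
\end{equation}

\begin{algorithm}[ht]
\caption{The method of Lee and Wright \cite{LW20}}\label{alg}
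\begin{algorithmic}[1]
\STATE Fix $\beta,\gamma\in(0,1)$, $\eta\in[0,1)$, and $x^0$ with $F(x^0)<\infty$;
\FOR{$k=0,1,2,\dotsc$}
\STATE Draw a block $i=i_k$ with probabilities $p_1^k,\dotsc,p_N^k>0$;
\STATE Select $H_i^k\succ0$ and find $d_i^k$ satisfying \eqref{eq:approx};
\STATE Backtrack on \eqref{eq:armijo} to get $\alpha_i^k$, and set
$x^{k+1}\leftarrow x^k+\alpha_i^kU_id_i^k$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{LW20}, the quantities $H_i^k$, $d_i^k$, and $\alpha_i^k$
are defined for every $i$, as those that would be used if block $i$
were drawn. They and the probabilities $p_i^k$ may depend on the past.
We write $\E_k$ for the expectation conditional on the history before
$i_k$ is drawn, these quantities included.

\section{Convergence Analysis}\label{sec:analysis}

Throughout this section we assume that there are constants $m_i>0$
with
\begin{equation}\label{eq:m}
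H_i^k\succeq m_iI\quad\text{for all $i$ and $k$},
\end{equation}
and we set
\[
c\coloneqq(1-\eta)\gamma\in(0,1),\qquad
\hat\alpha_i\coloneqq\min\left\{1,\frac{4\beta(1-\gamma)m_i}{L_i}\right\}.
\]
The first lemma compares the decrease in $F$ with the decrease in the
model. It does not use convexity of $f$, and all it asks of the
direction is that the model not increase.

\begin{lemma}\label{lem:ls}
If $Q_i^k(d_i^k)\le0$, then the line search terminates, and
\begin{equation}\label{eq:ls}
F(x^k+\alpha_i^kU_id_i^k)-F(x^k)
\le\gamma\max\{\alpha_i^k,\hat\alpha_i\}\,Q_i^k(d_i^k).
\end{equation}
\end{lemma}

\begin{proof}
Drop the indices $i$ and $k$, and put
\[
q\coloneqq\tfrac12d^\top Hd\ge0,\qquad r\coloneqq-Q(d)\ge0,\qquad
\kappa\coloneqq(1-\gamma)m/L,
\]
so that $\Delta(d)=-(q+r)$. For $s\in(0,1]$, integrating \eqref{eq:L}
and then using \eqref{eq:scale} and \eqref{eq:m} gives
\[
F(x+sUd)-F(x)\le\Delta(sd)+\tfrac12Ls^2\|d\|^2\le-s(q+r)+s^2(L/m)\,q .
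\]
Hence $s$ passes the test \eqref{eq:armijo} whenever
$sq\le\kappa(q+r)$. This covers every trial step $s\le\kappa$, so the
search terminates.

The accepted step $\alpha$ lowers $F$ by at least $\gamma\alpha(q+r)$.
As $\alpha(q+r)\ge\alpha r$, it remains to show that
$\alpha(q+r)\ge\hat\alpha r$. This is clear if $\alpha=1$. Otherwise
$\alpha/\beta$ was rejected, so $\alpha q>\beta\kappa(q+r)$. Then
$q>0$, and
\[
\alpha(q+r)\ge\beta\kappa\,\frac{(q+r)^2}{q}\ge4\beta\kappa\,r\ge\hat\alpha r.
\qedhere
\]
\end{proof}

In particular, $F(x^k)$ is nonincreasing along every run. Note that
$\hat\alpha_i$ need not be a lower bound for $\alpha_i^k$. The point of
the proof is that a short step forces $q$ to be large, and the test
\eqref{eq:armijo} turns a large $q$ into additional decrease.

\subsection{Convex Case}

We now average over the blocks. Given a displacement $v$, we compare
$d_i^k$ with a multiple of $v_i$, scaled so that all blocks receive the
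same weight in the expectation.

\begin{lemma}\label{lem:step}
Let $f$ be convex. At iteration $k$, let
$0<a_i\le\max\{\alpha_i^k,\hat\alpha_i\}$ for each $i$, and let
$0<t\le\min_ip_i^ka_i$. Then for every $v$ with $F(x^k+v)<\infty$,
\begin{equation}\label{eq:step}
\E_k[F(x^{k+1})]-F(x^k)\le
ct\left(F(x^k+v)-F(x^k)+\frac t2\sum_{i=1}^N\frac{v_i^\top H_i^kv_i}{p_i^ka_i}\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $s_i\coloneqq t/(p_i^ka_i)\in(0,1]$. By Lemma~\ref{lem:ls},
\eqref{eq:approx}, and \eqref{eq:scale}, in this order, the left-hand
side of \eqref{eq:step} is at most
\[
\gamma\sum_ip_i^ka_i\,Q_i^k(d_i^k)
\le c\sum_ip_i^ka_i\,Q_i^k(s_iv_i)
\le ct\sum_i\Bigl(\Delta_i^k(v_i)+\frac{s_i}{2}\,v_i^\top H_i^kv_i\Bigr).
\]
Finally, convexity of $f$ gives
\[
\sum_i\Delta_i^k(v_i)=\nabla f(x^k)^\top v+\psi(x^k+v)-\psi(x^k)
\le F(x^k+v)-F(x^k).\qedhere
\]
\end{proof}

To state the theorem, let $P_\Omega$ be the projection onto $\Omega$,
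and write
\[
\delta_k\coloneqq F(x^k)-F^*,\qquad
v^k\coloneqq P_\Omega(x^k)-x^k,\qquad
R_0\coloneqq\sup_{x:\,F(x)\le F(x^0)}\|x-P_\Omega(x)\|.
\]
As in \cite{LW20}, $R_0$ is assumed finite. By monotonicity,
$0\le\delta_k\le\delta_0$ and $\|v^k\|\le R_0$. We exclude the trivial
case $x^0\in\Omega$, in which every $\delta_k$ is zero, so $\delta_0$
and $R_0$ are positive.

Parts 2 and 3 below involve a fixed distribution $p_1,\dotsc,p_N>0$,
constants $M_i\ge m_i$, and the condition
\begin{equation}\label{eq:M}
p_i^k=p_i\quad\text{and}\quad H_i^k\preceq M_iI,\qquad i=1,\dotsc,N.
\end{equation}
For these parts, fix any constants $\bar\alpha_i\in(0,\hat\alpha_i]$
and put
\[
\bar\pi\coloneqq\min_ip_i\bar\alpha_i\le\frac1N,\qquad
B\coloneqq R_0^2\,\max_i\frac{M_i}{p_i\bar\alpha_i}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be convex, and let \eqref{eq:L} and \eqref{eq:m} hold. Then
Algorithm~\ref{alg} has the following properties.
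\begin{enumerate}
\item Let $\pi^k\coloneqq\min_ip_i^k\alpha_i^k$. At any iteration $k$,
\[
\delta_k\ge\pi^k\sum_{i=1}^N\frac{(v_i^k)^\top H_i^kv_i^k}{p_i^k\alpha_i^k}
\quad\Longrightarrow\quad
\E_k[\delta_{k+1}]\le\Bigl(1-\frac{c\pi^k}{2}\Bigr)\delta_k .
\]
\item Let $k_0\coloneqq\min\{k:\delta_k<\bar\pi B\}$, and suppose that
\eqref{eq:M} holds for all $k\ge k_0$. Then for each $j$, on the event
$\{k_0=j\}$,
\[
\E_j[\delta_k]\le\frac{2B}{2N+c(k-k_0)}\quad\text{for all } k\ge k_0 .
\]
\item Suppose that \eqref{eq:M} holds for all $k$, and let
\[
\bar k_0\coloneqq\left\lceil\max\left\{0,
\frac{\log\bigl(\delta_0/(\bar\pi B)\bigr)}{\log\bigl(2/(2-c\bar\pi)\bigr)}
\right\}\right\rceil .
\]
Then
\[
\E[\delta_k]\le\Bigl(1-\frac{c\bar\pi}{2}\Bigr)^k\delta_0
\quad\text{for } k\le\bar k_0,\qquad
\E[\delta_k]\le\frac{2B}{2N+c(k-\bar k_0)}
\quad\text{for } k\ge\bar k_0 .
\]
\end{enumerate}
In Parts 2 and 3, the term $2N$ may be replaced by $2/\bar\pi\ge2N$.
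\end{theorem}

\begin{proof}
For Part 1, use Lemma~\ref{lem:step} with $v=v^k$, $a_i=\alpha_i^k$,
and $t=\pi^k$. By hypothesis, the bracket in \eqref{eq:step} is at most
$-\delta_k+\delta_k/2$, which gives the claim.

We treat Parts 2 and 3 together. In Part 2, fix a history up to
iteration $j$ for which $k_0=j$ (this event depends only on
$x^0,\dotsc,x^j$), and let $e_k\coloneqq\E_j[\delta_k]$ for $k\ge j$.
In Part 3, let $e_k\coloneqq\E[\delta_k]$ for $k\ge0$, and put
$j\coloneqq\bar k_0$. Use Lemma~\ref{lem:step} with $v=v^k$ and
$a_i=\bar\alpha_i$. The sum in \eqref{eq:step} is at most $B$, so
taking expectations gives
\[
e_{k+1}\le(1-ct)\,e_k+\tfrac12ct^2B\quad\text{for all } t\in(0,\bar\pi].
\]
Since $ct<1$, it follows that for every such $t$ and every number $u$,
\begin{equation}\label{eq:rule}
e_k\le u\ \text{ and }\ tB\le u
\quad\Longrightarrow\quad e_{k+1}\le(1-ct/2)\,u .
\end{equation}

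\emph{Linear phase (Part 3).} Let
$u_k\coloneqq(1-c\bar\pi/2)^k\delta_0$, so that $e_0=u_0$. By its
definition, $\bar k_0$ is the first $k\ge0$ with $u_k\le\bar\pi B$.
For $k<\bar k_0$ we may therefore take $t=\bar\pi$ and $u=u_k$ in
\eqref{eq:rule}, and induction gives $e_k\le u_k$ for all
$k\le\bar k_0$.

\emph{Sublinear phase (Parts 2 and 3).} In both parts we now have
$e_j\le\bar\pi B$. With $w_k\coloneqq2/\bar\pi+c(k-j)$, this is the
case $k=j$ of the desired bound $e_k\le2B/w_k$. If the bound holds for
some $k\ge j$, then \eqref{eq:rule} with $t=2/w_k\le\bar\pi$ and $u=tB$
gives
\[
e_{k+1}\le2B\,\frac{w_k-c}{w_k^2}\le\frac{2B}{w_k+c}=\frac{2B}{w_{k+1}}.
\qedhere
\]
\end{proof}

Theorem~1 of \cite{LW20} is the special case
\begin{equation}\label{eq:LWalpha}
\bar\alpha_i=\min\left\{1,\frac{2\beta(1-\gamma)m_i}{L_i(1+\sqrt\eta)}\right\}
\le\hat\alpha_i .
\end{equation}
Indeed, in the block-diagonal notation of that paper, the sum in
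Part~1 equals
$(v^k)^\top\mathcal P_k^{-1}\mathcal A_k^{-1}\mathcal H_kv^k$, and
$B=\|\mathcal P^{-1}\bar{\mathcal A}^{-1}\mathcal M\|R_0^2$. Thus
$\bar\pi$, $k_0$, $\bar k_0$, and all the bounds coincide with those
stated there. Part~2 appears in \cite{LW20} with conditioning on
$x^{k_0}$; that form follows by averaging over the histories with the
same $k_0$ and $x^{k_0}$.

We are also free to take $\bar\alpha_i=\hat\alpha_i$. The inexactness
$\eta$ then enters only through $c$, and the distribution minimizing
$B$, namely $p_i\propto M_i/\hat\alpha_i$, does not depend on $\eta$.
If $\hat\alpha_i<1$ for all $i$, then compared with
\eqref{eq:LWalpha} this choice multiplies $\bar\pi$, and divides $B$,
by $2(1+\sqrt\eta)$.

\subsection{Global Linear Convergence}

The other two convex results of Lee and Wright
\cite[Theorems~2 and~3]{LW20} also follow from Lemma~\ref{lem:step}.
Their hypotheses are quadratic growth and optimal set strong
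convexity, which we need only at the current iterate.

\begin{corollary}
Let $f$ be convex, let $\mu>0$, and put
$K\coloneqq\max_i\|H_i^k\|/(p_i^k\alpha_i^k)$. Then
$\E_k[\delta_{k+1}]\le(1-c\rho)\delta_k$ in each of the following
cases.
\begin{enumerate}
\item We have $\delta_k\ge\frac\mu2\|v^k\|^2$. Here $\rho=\mu/(4K)$ if
$\mu\le2K\pi^k$, and $\rho=\pi^k(1-\pi^kK/\mu)$ otherwise.
\item We have
$F(x^k+\lambda v^k)-F(x^k)\le-\lambda\delta_k-\frac\mu2\lambda(1-\lambda)\|v^k\|^2$
for all $\lambda\in[0,1]$. Here $\rho=(1/\pi^k+K/\mu)^{-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $a_i=\alpha_i^k$, so that the sum in \eqref{eq:step} is at most
$K\|v\|^2$. In the first case let $v=v^k$. The right-hand side of
\eqref{eq:step} is at most $-ct(1-tK/\mu)\delta_k$, and we choose
$t=\min\{\pi^k,\mu/(2K)\}$. In the second case let $t=\pi^k$ and
$v=\lambda v^k$ with $\lambda=\mu/(\mu+\pi^kK)$. Since
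$\mu(1-\lambda)=\pi^kK\lambda$, the terms in $\|v^k\|^2$ cancel, and
the right-hand side of \eqref{eq:step} is at most
$-c\pi^k\lambda\delta_k=-c\rho\delta_k$.
\end{proof}

\section{Related Work}\label{sec:related}

The algorithm and the theorem are due to Lee and Wright \cite{LW20},
whose proof is the only earlier one we know of in this generality. The
line search is that of Tseng and Yun \cite{TY09}, and the criterion
\eqref{eq:approx} appears in \cite{BLPP16,LW19}.

The proof in \cite{LW20} estimates the two factors of
$\alpha\Delta(d)$ separately. For the second it uses
$\Delta(d)\le Q(d)$, which discards $q$. For the first it uses the
fact that \eqref{eq:LWalpha} is a lower bound on the step size. That
fact is proved in \cite[Section~3.1]{LW19} by comparing $d$ with its
own multiples in \eqref{eq:approx} and tuning the multiple to $\eta$,
which gives $\Delta(d)\le-d^\top Hd/(1+\sqrt\eta)$. The single-block
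analysis of Peng, Zhang, and Zhang \cite{PZZ18} also passes through an
accuracy-dependent step size bound for this line search.
Lemma~\ref{lem:ls} avoids that stage by keeping the product together.
Bounding an Armijo decrease below by a multiple of
$(\nabla f^\top d)^2/\|d\|^2$ is a classical idea in smooth
optimization; see, for example, \cite{WW77}. What we add is the
observation that its regularized analogue $\Delta(d)^2/q$ is at least
four times the model decrease, and that this suffices for the theorem.

Lemma~\ref{lem:step} is a streamlined counterpart of
\cite[Lemma~2]{LW20}. Our comparison point is the one obtained by
composing the substitutions made there. Comparison with a point on the
segment to a minimizer was used earlier by Nesterov \cite{Nes13} for
one block, and by Richt\'arik and Tak\'a\v{c} \cite{RT14} for uniform
sampling.

The induction with $t=2/w_k$ is the standard one for the Frank--Wolfe
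method \cite{Jag13}. Lacoste-Julien et al.\ \cite{LJSP13} use it for
block-coordinate Frank--Wolfe, and their Theorem~C.4 already has a
geometric phase followed by a sublinear one. By contrast, \cite{LW20}
chooses the free parameter according to the true expected gap, and
then telescopes reciprocals in the resulting quadratic recurrence.

For exact proximal steps with a fixed metric and arbitrary sampling,
$o(1/k)$ rates are known without finiteness of $R_0$
\cite{LW19b,SV19}. Those results do not cover variable metrics with
backtracking. Zhu and Qian \cite{ZQ24} study a related stochastic block
proximal Newton method, with a different inexactness criterion and a
different line search.

\section{Conclusions}\label{sec:concl}

The two-phase theorem of Lee and Wright follows from three elementary
steps: the inequality $(q+r)^2\ge4qr$ at the last rejected trial step,
one comparison point per block, and an induction on an affine
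recurrence. Beyond ensuring that the model does not increase, the
accuracy of the subproblem solutions is used in a single inequality.
This is why the proof is short, and why inexactness costs only the
factor $1-\eta$ in the rates.

\end{document}
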